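# A Sharp Approximation Threshold for Minimal Schwarz Coarse Spaces on Arrays of Subdomains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least number $\nu(\kappa)$ of coarse vectors, each supported in one overlapping subdomain, with which two-level additive Schwarz reduces the condition number of a symmetric positive definite (SPD) matrix of order $n$ to at most $\kappa$. The overlap is one layer, and the $N$ subdomains form a $d$-dimensional array. For fixed $d\ge3$, $\epsilon>0$ and $\kappa\ge2(4^d+1)$, we prove that approximating $\nu(\kappa)$ within a factor $N^{1-2/d-\epsilon}$ is NP-hard. This holds for matrices with boundedly many nonzeros per row, even if a condition number of $2^n$ is accepted. The exponent is optimal: for $d\ge2$ and fixed $\kappa$, a polynomial-time algorithm reaches a bounded, though larger, condition number with $O(N^{1-2/d+\epsilon})\,\nu(\kappa)$ local vectors. Both results concern the worst case. The hard matrices are artificial and very ill conditioned, and the algorithm solves global semidefinite programs.

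**Key words.** domain decomposition, coarse spaces, local SPSD splitting, hardness of approximation, rank minimization

**AMS subject classifications.** 65F08, 65N55, 68Q17, 68W25

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be sparse and SPD. The standard convergence bound for the preconditioned conjugate gradient method applied to

$$Ax=b$$

depends on the spectral condition number of the preconditioned matrix. One-level additive Schwarz controls the largest eigenvalue, and a coarse space is added to control the smallest. To keep the coarse matrix sparse, this space is usually spanned by *local vectors*, each supported in one overlapping subdomain. Every such vector adds an unknown to the coarse problem, so one wants as few as possible.

If supports are unrestricted, optimal coarse spaces are spanned by eigenvectors of the one-level operator [19]. GenEO [17] obtains local vectors from eigenvalue problems involving Neumann matrices. Al Daas and Grigori [1] replaced these matrices by algebraic local symmetric positive semidefinite (SPSD) splittings and proved the condition number bound

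$$(k_c+1)\big(2+(2k_c+1)k_m\tau\big).$$

Here $k_c$ is a coloring constant, $\tau$ is an eigenvalue threshold, and $k_m\le N$ depends on the splittings. Later algebraic constructions include [2, 9, 13].

Section 4.2 of [1] asks how many local vectors are needed to meet a prescribed bound on the condition number. The answer offered there, with the effect of $k_m$ set aside, is the dimension produced by the largest splitting, a Schur complement. This dimension is minimal within the class of [1] for a given $\tau$ and partition of unity. It is not compared with the true minimum $\nu(\kappa)$ over all choices of local vectors.

We determine how close to $\nu(\kappa)$ a polynomial-time method can come when the subdomains form a $d$-dimensional array.

- **Lower bound (Theorem 4.3).** Let $d\ge3$. It is NP-hard to distinguish matrices for which $r$ local vectors give condition number at most $2(4^d+1)$ from matrices for which $N^{1-2/d-\epsilon}r$ local vectors cannot even give $2^n$.
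- **Upper bound (Theorem 5.4).** Let $d\ge2$ and fix $J\ge1$. In polynomial time one can find $O(\kappa N^{1-2/d+2/(dJ)})\,\nu(\kappa)$ local vectors that give condition number $O(\kappa^{2J})$.

Thus, for a fixed target $\kappa\ge2(4^d+1)$, and allowing a constant loss in the condition number, the threshold exponent is $1-2/d$ unless P = NP. It is $0$ for planar arrays and $1/3$ for three-dimensional ones. For arbitrary partitions, the exponent $1$ obtained by cutting global vectors into $N$ pieces cannot be improved (Corollary 4.4). The lower bound applies to methods that see the whole matrix, and so to every polynomial-time choice of splitting in [1].

We know of no earlier inapproximability result for $\nu(\kappa)$, and of no earlier guarantee relative to $\nu(\kappa)$ for general SPD matrices beyond the factor $N$. The closest hardness result we know is that of MacLachlan and Saad [15], who proved NP-completeness of a coarse-grid selection problem based on diagonal dominance. Ye [20] proves a lower bound of a different kind, for multiscale bases built from local coefficient data only.

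Our proofs use several known ideas. Rank minimization is NP-hard [4]. Guruswami, Ren and Tang [11] use pseudo-moment matrices to obtain a rank gap of $1$ versus $k$ in dimension $n^{O(\log k)}$. Moment sequences with short recurrences also underlie recent polynomial-factor hardness proofs for lattice problems; see [12] and its references. We need a nearly maximal gap for a special sum of ranks, stable under perturbation, and we prove it directly from Subset Sum. One step is a regularized form of Forster's scaling [6]. The algorithm combines the trace relaxation of rank [5], nested dissection [8] and shifted grids [14]. Moving vectors onto separators is analogous to the cleaning of logical operators in local quantum codes [3].

Section 2 collects background. Section 3 proves the rank gap, and section 4 turns it into a sparse SPD matrix. Section 5 gives the algorithm, and section 6 concludes.

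**Notation.** The unknowns are partitioned into $N$ nonempty *cells*, the nonoverlapping subdomains. As in [1], the overlapping subdomain $v$ consists of the cell $v$ and its neighbors in the graph of $A$. The restrictions to these two sets are $R_{v,0}$ and $R_v$. We set $\tilde V_v=\operatorname{range}R_v^\top$. For a set $\Omega$ of cells, $V_\Omega$ is the space of vectors supported in $\Omega$.

The partition is a *$d$-array* if the cells are indexed by $G=\{0,\dots,\Lambda-1\}^d$ and $A$ couples cells $u,v$ only when $\|u-v\|_\infty\le1$. Then $N=\Lambda^d$. Distances between cells are measured in the maximum norm.

If the columns of $Z$ form a basis of a subspace $\mathcal S$, we set

$$M_{\mathcal S}^{-1}=Z(Z^\top AZ)^{-1}Z^\top+M_1^{-1},\qquad M_1^{-1}=\sum_vR_v^\top(R_vAR_v^\top)^{-1}R_v .$$

We write $\kappa(\mathcal S)$ for the spectral condition number of $M_{\mathcal S}^{-1}A$. Then $\nu(\kappa)$ is the least number of vectors in $\bigcup_v\tilde V_v$ whose span satisfies $\kappa(\mathcal S)\le\kappa$, or $\infty$ if there is no such family. We also define

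$$\operatorname{cut}\mathcal S=\bigoplus_vR_{v,0}^\top R_{v,0}\mathcal S\supset\mathcal S,\qquad \operatorname{load}\mathcal S=\dim\operatorname{cut}\mathcal S .$$

A subspace is *split* if it equals its cut. On a $d$-array, the span of $r$ local vectors has load at most $3^dr$.

The symbol $\perp$ denotes Euclidean orthogonality, and $P_{\mathcal Z}$ is the $A$-orthogonal projection on $\mathcal Z$. For $f\in\mathbb R^n$ let

$$|f|_{\mathcal Z}=\|P_{\mathcal Z}A^{-1}f\|_A=\max_{u\in\mathcal Z,\ \|u\|_A\le1}f^\top u,\qquad |f|_*=|f|_{\mathbb R^n},\qquad |f|_{\rm loc}^2=\sum_v|f|_{\tilde V_v}^2 .$$

The quantity $|f|_{\mathcal Z}^2$ increases with $\mathcal Z$ and is additive over $A$-orthogonal subspaces. Running times are measured in bit operations, with rational data written in binary.

## 2. Background

### 2.1. Auxiliary lemma

The first lemma extends an inequality from a subspace to the whole space.

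**Lemma 2.1.** *Let $\mathcal F\subset\mathcal V\subset\mathbb R^n$ be subspaces, let $K,\kappa\ge1$, and let $\Phi$ be a positive semidefinite quadratic form with $\Phi(f)\le K|f|_{\mathcal V}^2$ on $\mathcal F$. Suppose that $|f|_{\mathcal V}^2\le\kappa\Phi(f)$ on a subspace $\mathcal F'$ of codimension $r$ in $\mathcal F$. Then there is a subspace $\mathcal Z\subset\mathcal V$ of dimension $r$ such that*

$$|f|_{\mathcal V}^2\le3K\kappa\big(\Phi(f)+|f|_{\mathcal Z}^2\big)\qquad\forall f\in\mathcal F .$$

*If $\mathcal F=\mathbb R^n$, one can take $\mathcal Z=(\mathcal F')^\perp$.*

*Proof.* The map $L=P_{\mathcal V}A^{-1}$ is injective on $\mathcal F$. Let $\mathcal Z$ be the $A$-orthogonal complement of $L\mathcal F'$ in $L\mathcal F$. Write $f=f'+f''$ with $f'\in\mathcal F'$ and $Lf''\in\mathcal Z$. Then $|f''|_{\mathcal V}=|f|_{\mathcal Z}$, and

$$|f|_{\mathcal V}^2=|f'|_{\mathcal V}^2+|f''|_{\mathcal V}^2\le\kappa\Phi(f-f'')+|f|_{\mathcal Z}^2\le2\kappa\Phi(f)+(2K\kappa+1)|f|_{\mathcal Z}^2.\qquad∎$$

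### 2.2. One- and two-level additive Schwarz

Let $k_c$ be the least number of colors such that spaces $\tilde V_v$ of the same color are $A$-orthogonal. On a $d$-array, coloring by residues modulo 4 gives $k_c\le4^d$. We have $f^\top M_{\mathcal S}^{-1}f=|f|_{\rm loc}^2+|f|_{\mathcal S}^2$, and the following facts are standard [18, Chapter 2].

**Lemma 2.2.** *We have $|f|_{\rm loc}^2\le k_c|f|_*^2$ and $1\le\lambda_{\max}(M_{\mathcal S}^{-1}A)\le k_c+1$. The bound $\lambda_{\min}(M_{\mathcal S}^{-1}A)\ge1/\kappa$ is equivalent to each of the following statements.*

1. *For all $f$, $\ |f|_*^2\le\kappa(|f|_{\rm loc}^2+|f|_{\mathcal S}^2)$.*
2. *Every $u$ can be written as $u_{\mathcal S}+\sum_vu_v$, with $u_{\mathcal S}\in\mathcal S$ and $u_v\in\tilde V_v$ depending linearly on $u$, and $\|u_{\mathcal S}\|_A^2+\sum_v\|u_v\|_A^2\le\kappa\|u\|_A^2$.*

*In particular, both statements hold if $\kappa(\mathcal S)\le\kappa$.*

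These lemmas give the elementary factor $N$.

**Proposition 2.3.** *For any partition and any $\kappa\ge1$, one can compute in polynomial time at most $N\nu(\kappa)$ local vectors whose span satisfies $\kappa(\mathcal S)\le3k_c(k_c+1)\kappa$.*

*Proof.* Symmetric Gaussian elimination finds a subspace $\mathcal F'$ of largest dimension on which $\kappa M_1^{-1}-A^{-1}$ is nonnegative. The orthogonal complement of an optimal coarse space has this property, so $\operatorname{codim}\mathcal F'\le\nu(\kappa)$. Take $\mathcal S=\operatorname{cut}((\mathcal F')^\perp)$ and apply Lemmas 2.1 and 2.2. ∎

## 3. A gap for sums of ranks

An instance of Subset Sum consists of positive integers $c_1,\dots,c_m,c$, where we take $m\ge2$. It is *solvable* if $\sum_ic_ix_i=c$ for some $x\in\{0,1\}^m$. Deciding this is NP-complete [7].

The constructions below take an instance and one integer parameter ($D$, $h$ or $\Lambda$). We call a quantity *moderate* if its absolute value is at most $2^P$, where $P$ is a fixed polynomial in the length of the instance and that parameter. The polynomial may depend on the constants $d$ and $k$.

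For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. In one variable, Mahler's inequalities [16] give

$$\|f\|_1\|g\|_1\le2^{\deg(fg)}\|fg\|_1. \tag{3.1}$$

### 3.1. Lattice walks and their moments

**Lemma 3.1.** *Let $q=m(m+1)/2$ and let $\Theta\ge1$ be an integer. One can compute in polynomial time $w_0,\dots,w_q\in\mathbb Z^2$, with $w_1,\dots,w_q$ spanning $\mathbb R^2$, such that $w(y)=w_0+\sum_jy_jw_j$ has the following properties.*

1. *If the instance is solvable, then $w(y)$ lies on the parabola $\{(a,a^2)\}$ for some $y\in\{0,1\}^q$.*
2. *Otherwise $w(y)$ is off the parabola for every $y\in\mathbb Z^q$ with $\|y\|_\infty\le\Theta$.*

*Proof.* Let $s_i=i+2mi^2$. The sum $s_i+s_j$ determines $i+j$ and $i^2+j^2$, so these sums are distinct for $1\le i\le j\le m$. Let $B=4\Theta^2+\Theta\sum_ic_i+c+1$. Name the entries of $y$ as $x_i$ and $x_{ij}$, $i<j$, and define $w(y)=(a,b)$ by

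$$a=\sum_ix_iB^{s_i},\qquad b=\sum_ix_iB^{2s_i}+2\sum_{i<j}x_{ij}B^{s_i+s_j}+\sum_ic_ix_i-c .$$

The vectors attached to $x_1$ and $x_{12}$ are independent. Moreover,

$$b-a^2=\sum_i(x_i-x_i^2)B^{2s_i}+2\sum_{i<j}(x_{ij}-x_ix_j)B^{s_i+s_j}+\Big(\sum_ic_ix_i-c\Big).$$

For $\|y\|_\infty\le\Theta$, this is a combination of distinct powers of $B$ with integer coefficients of modulus less than $B$. It vanishes exactly when all coefficients vanish, that is, when $x$ solves the instance and $x_{ij}=x_ix_j$. ∎

We next describe a walk from $w_0$ to the parabola by linear equations on its moments.

**Lemma 3.2.** *Given an instance and $D\ge1$, one can compute, in time polynomial in its length and $D$, an integer $T>D$, a moderate integer $\Gamma$, and a family of linear maps $Y_{\mu,\xi}:\mathbb R[a]_{\le T}\to\mathbb R^L$. The family depends linearly, with rational coefficients, on a scalar $\mu$ and a vector $\xi$, and has the following properties.*

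1. *If the instance is solvable, there are $\xi^*$ with $\|\xi^*\|_\infty\le\Gamma$ and a set $\Sigma$ of at most $2m^2$ integers such that $Y_{1,\xi^*}(g)=0$ whenever $g$ vanishes on $\Sigma$.*
2. *Otherwise, for all $\mu,\xi$ and all real polynomials $f$ of degree at most $D$,*

$$|\mu|\,\|f\|_1\le\Gamma\max_{0\le e\le T-D}\|Y_{\mu,\xi}(a^ef)\|_\infty. \tag{3.2}$$

*Proof.* Apply Lemma 3.1 with $\Theta=qD^2$. Set $T_0=(2q+2)D+2$ and $T=4T_0$. Consider a linear functional $\mathcal L_0$ on $\mathbb R[a]_{\le T}$ and linear functionals $\mathcal L_1,\dots,\mathcal L_q$ on the polynomials in $(a,b)$ of degree at most $T$ in each variable. We impose

$$\mu\,\phi(w_0)=\mathcal L_0\big(\phi(a,a^2)\big)-\sum_{j=1}^q\mathcal L_j\big(\phi(\cdot+w_j)-\phi\big) \tag{3.3}$$

for all $\phi$ of degree at most $T_0$ in each variable. This is a linear system of polynomial size in the moments of the functionals, that is, their values on monomials.

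The system is consistent for every $\mu$. Indeed, if all arguments on the right vanish, then $\phi$ has two independent periods, so it is constant, and it vanishes on the parabola, so it is zero. Gaussian elimination therefore expresses all solutions linearly in $\mu$ and a subset $\xi$ of the moments. Let $Y_{\mu,\xi}(g)$ be the list of the numbers

$$\mathcal L_0(g),\qquad\mathcal L_j\big(g(a)b^e\big),\qquad\mathcal L_j\big(a^eg(b)\big)\qquad(1\le j\le q,\ 0\le e\le T_0).$$

Suppose that the instance is solvable. Take $y$ from Lemma 3.1 and put $z_j=w_0+\sum_{i\le j}y_iw_i$. Let $\mathcal L_j$ be $y_j$ times evaluation at $z_{j-1}$, and let $\mathcal L_0$ be evaluation at the first coordinate of $z_q$. Then (3.3) holds with $\mu=1$ by telescoping, and all moments are moderate. Take for $\Sigma$ the coordinates of $z_0,\dots,z_q$. There are at most $2q+2\le2m^2$ of them.

Now suppose that the instance is not solvable, and normalize $\|f\|_1=1$. We construct a test polynomial $\phi$ for (3.3).

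*Step 1: interpolated indicators.* Let $\beta\ge1$ be a moderate bound on the coordinates of $w(y)$ for $\|y\|_\infty\le\Theta+1$. Let $\mathcal G$ be the list of the $2q+2$ polynomials $a$, $a^2$, $a+w_{j,1}$, $a+w_{j,2}$, where $1\le j\le q$. Set

$$\hat f(a)=(a-w_{0,1})(a-w_{0,2})\prod_{g\in\mathcal G}\prod_\rho\big(a-g(\rho)\big),$$

where $\rho$ runs over the complex roots of $f$ with multiplicity. Then $\hat f$ is real, $\deg\hat f\le T_0$, and $f$ divides $\hat f\circ g$ for every $g\in\mathcal G$.

Divide $[0,1/(4\beta)]$ into $T_0+1$ equal intervals. The interior of one of them contains none of the distances from the roots of $\hat f$ to $\mathbb Z$. Let $r_0$ be its midpoint and $\delta=1/(8\beta(T_0+1))$ its half-length. For $z\in\mathbb Z$, let $\mathbb D_z$ be the open disc of radius $r_0$ about $z$. Every root of $\hat f$ is at distance at least $\delta$ from every circle $\partial\mathbb D_z$. Define

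$$\chi_z(a)=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D_z}\frac{1-\hat f(a)/\hat f(\zeta)}{\zeta-a}\,d\zeta .$$

This is a real polynomial of degree less than $T_0$. Expanding $\hat f(a)/\hat f(\zeta)=\prod_x\big(1+\frac{a-\zeta}{\zeta-x}\big)$, where $x$ runs over the roots of $\hat f$, gives

$$\|\chi_z\|_1\le\big(1+(\beta+2)/\delta\big)^{T_0}\qquad\text{for }|z|\le\beta .$$

This bound is moderate and independent of $f$. Off the circle, Cauchy's formula shows that $\chi_z-\mathbf 1_{\mathbb D_z}$ is $\hat f$ times a holomorphic function. Hence, for $g\in\mathcal G$ and each root $\rho$ of $f$,

$$\chi_z\circ g-\mathbf 1_{\mathbb D_z}(g(\rho))\ \text{ vanishes at $\rho$ to at least the order of $f$.} \tag{3.4}$$

*Step 2: the test polynomial.* Let $\mathcal R$ be the set of integers $z$ such that $\mathbb D_z$ contains a root of $f$. Then $|\mathcal R|\le D$. Form the graph on $\mathbb Z^2$ with edges $\{z,z+w_j\}$ for $z\in\mathcal R^2$ and $1\le j\le q$, and let $\mathcal C$ be the component of $w_0$. The graph has at most $\Theta$ edges. So $|\mathcal C|\le\Theta+1$, and each point of $\mathcal C$ equals $w(y)$ for an integer vector $y$ with $\|y\|_\infty\le\Theta$. By Lemma 3.1, $\mathcal C$ misses the parabola. Set

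$$\phi(a,b)=\sum_{(z_1,z_2)\in\mathcal C}\chi_{z_1}(a)\chi_{z_2}(b).$$

Both coordinates of $w_0$ are roots of $\hat f$, so $\phi(w_0)=1$.

Let $(z_1,z_2)\in\mathcal C$. If $\rho\in\mathbb D_{z_1}$ and $\rho^2\in\mathbb D_{z_2}$, then $|z_1^2-z_2|<r_0(2\beta+2)\le1$, which is impossible. Thus (3.4) gives $\phi(a,a^2)=f(a)p_0(a)$ with $\deg p_0\le3T_0$.

Let $\bar\chi_z=\chi_z$ for $z\in\mathcal R$, and $\bar\chi_z=0$ otherwise. By (3.4), $f$ divides $\chi_z(a+w)-\bar\chi_{z-w}(a)$ for $w\in\{0,w_{j,1},w_{j,2}\}$. Substituting in each factor of $\phi(\cdot+w_j)$ and of $\phi$ yields

$$\phi(\cdot+w_j)-\phi=\sum_{z\in\mathcal R^2}\big(\mathbf 1_{\mathcal C}(z+w_j)-\mathbf 1_{\mathcal C}(z)\big)\chi_{z_1}(a)\chi_{z_2}(b)+f(a)p_j+f(b)p_j',$$

where $p_j,p_j'$ have degree at most $T_0$ in each variable. The sum vanishes because $\mathcal C$ is a component.

All divisions by $f$ above are applied to univariate polynomials of moderate norm. By (3.1), the norms of $p_0,p_j,p_j'$ are therefore moderate, uniformly in $f$. Equation (3.3) now expresses $\mu$ as a combination of entries of the vectors $Y_{\mu,\xi}(a^ef)$, with $e\le3T_0\le T-D$, whose coefficients have moderate absolute sum. This proves (3.2). ∎

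### 3.2. From low rank to a recurrence

The next lemma rescales a family of small subspaces so that no direction is close to many of them.

**Lemma 3.3.** *Let $0<\gamma\le1$, and let $Z_1,\dots,Z_h\subset\mathbb R^h$ be subspaces with $\sum_i\dim Z_i\le\gamma h^2/4$. There are symmetric matrices $W,K_1,\dots,K_h$ such that*

$$0\preceq W\preceq\sqrt2\,I,\qquad\operatorname{tr}W\ge h/3,\qquad0\preceq K_i\preceq I,\qquad\frac1h\sum_iK_i\preceq\gamma I,$$

*and $(I-K_i)Wz=0$ for all $z\in Z_i$.*

*Proof.* Let $U_i$ be an orthonormal basis of $Z_i$, and let $0<\delta\le1$. On SPD matrices $H$, consider

$$\frac1h\sum_i\log\det(U_i^\top HU_i)+\frac\gamma2\big(\operatorname{tr}H+\delta^2\operatorname{tr}H^{-1}-\log\det H\big).$$

This function tends to infinity when an eigenvalue of $H$ tends to $0$ or $\infty$, so it has a minimizer $H$. Put $W=H^{1/2}$, and let $\Pi_i$ be the orthogonal projection on $WZ_i$. Multiplying the stationarity equation by $W$ on both sides gives

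$$\frac1h\sum_i\Pi_i=\frac\gamma2\big(I+\delta^2H^{-1}-H\big). \tag{3.5}$$

The left side is nonnegative, so $H\preceq2I$. Taking traces gives $\operatorname{tr}H\ge h/2$. Hence $\operatorname{tr}W\ge\operatorname{tr}H/\sqrt2\ge h/3$.

Let $Q$ be the spectral projection of $H$ for the eigenvalues that are at least $\delta^2$, and set $K_i=Q\Pi_iQ$. By (3.5), the mean of the $K_i$ is at most $\gamma I$. For $z\in Z_i$ we have $\Pi_iWz=Wz$, so

$$(I-K_i)Wz=(I+Q\Pi_i)(I-Q)Wz .$$

The right side has norm at most $2\delta\|z\|_2$. Let $\delta\to0$ along a sequence on which $W$ and all $K_i$ converge. ∎

**Proposition 3.4.** *Fix an integer $k\ge2$. Given an instance and $h\ge2$, one can compute, in time polynomial in its length and $h$, a moderate integer $\Gamma$ and integer matrices $E_i,F_i$, $i\in\mathbb Z_h$, where $E_i$ has $h$ columns, such that the following hold.*

1. *If the instance is solvable, some matrix $X$ with moderate entries satisfies $\operatorname{rank}(E_i+F_iX)\le2km^2$ for all $i$.*
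2. *Otherwise, for every real $X$ and all matrices $\tilde E_i$ with $\|\tilde E_i-E_i-F_iX\|_2\le1/\Gamma$,*

$$\sum_i\operatorname{rank}\tilde E_i>\tfrac18h^{2-2/k}.$$

*Proof.* Apply Lemma 3.2 with $D=h^{k+2}$. Assign distinct nodes $a_\sigma\in\{1,\dots,h^k\}$ to the tuples $\sigma\in\mathbb Z_h^k$. For $1\le l\le k$ and $s\in\mathbb Z_h$, let $g_{l,s}$ be the polynomial of degree less than $h^k$ whose value at $a_\sigma$ is $1$ if $\sigma_l=s$ and $0$ otherwise. For $t\in\mathbb R^h$ and $\xi=(\xi_s)_{s\in\mathbb Z_h}$, define $E_it+F_i\xi$ as the list of the vectors

$$\sum_{s\in\mathbb Z_h}Y_{t_s,\xi_s}(a^eg_{l,i-s}),\qquad1\le l\le k,\quad0\le e\le T-h^k .$$

These matrices are rational. Multiplying them by a common denominator preserves both claims, so we ignore integrality.

In the solvable case, define $X$ by $(Xt)_s=t_s\xi^*$. Then $(E_i+F_iX)t=0$ as soon as $\sum_st_sg_{l,i-s}(z)=0$ for all $l$ and all $z\in\Sigma$. These are at most $2km^2$ linear conditions on $t$.

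In the other case, suppose that $\|\tilde E_i-E_i-F_iX\|_2\le\delta$ and $\sum_i\operatorname{rank}\tilde E_i\le h^{2-2/k}/8$. We show that $\delta$ is at least the reciprocal of a moderate number. Apply Lemma 3.3 to the row spaces of the $\tilde E_i$, with $\gamma=(2h)^{-2/k}$.

For uniformly random $i$ we have $\mathbb EK_i^2\preceq\gamma I$. For uniformly random $\sigma$, conditioning on one factor at a time therefore gives

$$\mathbb E\sum_s\|K_{s+\sigma_k}\cdots K_{s+\sigma_1}\|_F^2\le\gamma^kh^2=\tfrac14 .$$

Fix $\sigma$ for which all these products have norm at most $1/2$. Let $\mathcal T(a)$ be the matrix polynomial of order $h^2$ with blocks

$$\mathcal T_{s's}(a)=\sum_{l=1}^kK_{s'+\sigma_k}\cdots K_{s'+\sigma_{l+1}}(I-K_{s'+\sigma_l})\,g_{l,\,s'+\sigma_l-s}(a).$$

At $a=a_\sigma$ the off-diagonal blocks vanish, and the diagonal blocks telescope to $I-K_{s+\sigma_k}\cdots K_{s+\sigma_1}$. So $f=\det\mathcal T$ has degree at most $D$ and satisfies $|f(a_\sigma)|\ge2^{-h^2}$. Hence

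$$\|f\|_1\ge2^{-h^2}h^{-kD}. \tag{3.6}$$

Fix a coordinate $\iota\le L$. Define $y_s(g)\in\mathbb R^h$ by $t^\top y_s(g)=Y_{t_s,(Xt)_s}(g)_\iota$ for all $t$. The vector $\sum_sy_s(a^eg_{l,i-s})$ is a row of $E_i+F_iX$, so it is within $\delta$ of the row space of $\tilde E_i$. Thus

$$\Big\|(I-K_i)W\sum_sy_s(a^eg_{l,i-s})\Big\|_2\le\sqrt2\,\delta. \tag{3.7}$$

Let $\mathbf y(g)=(Wy_s(g))_s\in\mathbb R^{h^2}$. For a matrix polynomial $\mathcal M=\sum_e\mathcal M_ea^e$, write $\langle\mathcal M\rangle=\sum_e\mathcal M_e\mathbf y(a^e)$. By (3.7), each block of $\langle a^e\mathcal T\rangle$ has norm at most $\sqrt2k\delta$ for $e\le T-h^k$.

The adjugate $\sum_jC_ja^j$ of $\mathcal T$ has degree at most $D-h^k$. Its coefficients are moderate, because $\|K_i\|_2\le1$ and the $g_{l,s}$ have moderate coefficients. For $e\le T-D$,

$$\mathbf y(a^ef)=\langle a^e\operatorname{adj}(\mathcal T)\,\mathcal T\rangle=\sum_jC_j\langle a^{e+j}\mathcal T\rangle .$$

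Hence $\|\mathbf y(a^ef)\|_2\le\Gamma'\delta$, with $\Gamma'$ moderate and independent of $X$ and $\iota$.

Choose $s$ with $W_{ss}\ge1/3$, and let $t$ be column $s$ of $W$. Then $t_s\ge1/3$, and $Y_{t_s,(Xt)_s}(a^ef)_\iota$ is an entry of $\mathbf y(a^ef)$. Neither $t$ nor $f$ depends on $\iota$. So (3.2) bounds $\|f\|_1$ by a moderate multiple of $\delta$, and (3.6) completes the proof. ∎

## 4. The lower bound

### 4.1. Construction of the matrix

Fix $d\ge3$ and $k\ge2$. Let $\Lambda\ge2$ and $h=\Lambda^{d-1}$, and take $E_i,F_i,\Gamma$ from Proposition 3.4. We build a matrix for which a good coarse space must select a matrix $X$, and has small load only if the matrices $E_i+F_iX$ are close to having small rank.

Enumerate the face $\{v\in G:v_d=0\}$ as $x_i$, $i\in\mathbb Z_h$. Let $o$ be the origin, and let $\mathbf e_c$ denote a coordinate vector. For $v\ne o$, let $v^-$ be obtained by lowering the last nonzero coordinate of $v$ by one. This defines a spanning tree of $G$. Its path $\pi_i$ from $o$ to $x_i$ contains at most $d\Lambda$ cells.

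A *configuration* is a pair $(t,\xi)$, where $t\in\mathbb R^h$, $\xi=(\xi_v)_{v\in G}$, and each $\xi_v$ has as many entries as $F_i$ has columns. We introduce unknowns that record the following quantities:

- in the cell $o$, the vectors $t$ and $\eta_o=\xi_o$;
- in each cell $v\ne o$, the differences $\partial_c\xi_v=\xi_v-\xi_{v-\mathbf e_c}$ for $v_c>0$, one of which is $\eta_v=\xi_v-\xi_{v^-}$;
- in each cell $v\in\pi_i$, the vector $\psi_{i,v}=E_it+F_i\xi_v$.

The entries of $t$ and of the $\eta_v$ are called *free*. They parametrize the configurations bijectively. The other quantities are computed from them by

$$\psi_{i,o}=E_it+F_i\eta_o,\qquad\psi_{i,v}=\psi_{i,v^-}+F_i\eta_v,\qquad\partial_c\xi_v=\partial_c\xi_{v^-}+\eta_v-\eta_{v-\mathbf e_c}.$$

The last formula applies when $v_c>0$ and $c$ is not the last nonzero coordinate of $v$.

Break these formulas into scalar *steps*, each defining an unknown as an integer combination of at most two unknowns already available. Partial sums become new unknowns in the cell of the quantity being computed. An unknown needed several times is duplicated by a chain of copies in its own cell, so that each unknown is an input of at most two steps.

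We then fix the overlap. For each unknown $z$ introduced so far, in a cell $v$, add a copy $z'=z$ in $v$. In every other cell $u\in G\cap(v-\{0,1\}^d)$, add a *connector* $z^u=z-z'$.

Number the nonfree unknowns $1,\dots,n'$ in the order of computation. Then list the entries of $t$, and finally those of the $\eta_v$ by increasing $\|v\|_1$. The total number $n$ is polynomial. For $j\le n'$, let $\ell_j^\top u$ be the residual of the step defining unknown $j$, with coefficient $1$ on $u_j$. For $j>n'$, let $\ell_j^\top u=u_j$. For an integer $\omega\ge2$, set

$$A=\sum_{j=1}^n\omega^{2(n-j)}\ell_j\ell_j^\top. \tag{4.1}$$

The $\ell_j$ are independent, so $A$ is an integer SPD matrix. Each $\ell_j$ involves at most three unknowns, in cells at mutual distance at most one. Each unknown occurs in at most $2^d+3$ of the $\ell_j$. Hence the cells form a $d$-array, and each row of $A$ has at most $2^{d+1}+7$ nonzeros.

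A connector occurs in only one $\ell_j$, so $z^u$ is adjacent to $z$ and $z'$ in the graph of $A$. The overlapping subdomain $u$ therefore contains every unknown of the cells $u+\{0,1\}^d$ that is not a connector.

Let $U(t,\xi)\in\mathbb R^n$ list the values of all unknowns in a configuration. These vectors are exactly the solutions of $\ell_j^\top u=0$, $j\le n'$. Their connectors vanish, and their entries in a cell $v$ depend only on $t$ and on the $\xi_u$ with $u\in v-\{0,1\}^d$. Consequently,

$$U(0,\xi)\in\tilde V_u\quad\text{if $\xi$ vanishes outside the cell $u$.} \tag{4.2}$$

### 4.2. The two cases

**Proposition 4.1.** *If the instance is solvable and $\omega$ exceeds a moderate bound, then $\nu\big(2(4^d+1)\big)\le3kdm^2N$.*

*Proof.* Take $X$ from Proposition 3.4. Let $\mathcal H$ consist of the vectors $U(t,\xi)$ with $\xi_v=Xt$ for all $v$, and let $\mathcal S=\operatorname{cut}\mathcal H$. On $\mathcal H$ all differences vanish. The entries in a cell $v\ne o$ are thus linear functions of the vectors $(E_i+F_iX)t$ with $v\in\pi_i$. Hence $\mathcal S$ is spanned by at most

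$$h+h\cdot d\Lambda\cdot2km^2\le3kdm^2N$$

local vectors.

Attach a vector $\varphi_j$ to each unknown as follows.

- For $j\le n'$, take the coordinate vector.
- For an entry of $t$, take the element of $\mathcal H$ whose $t$ is the corresponding coordinate vector.
- For an entry of $\eta_u$, take $U(0,\xi)$, where $\xi_u$ is the corresponding coordinate vector and $\xi$ vanishes elsewhere.

By (4.2), each $\varphi_j$ lies in $\mathcal S$ or in some $\tilde V_v$. Our numbering makes the matrix $(\ell_i^\top\varphi_j)_{ij}$ unit lower triangular. For the third kind of vector, this uses that $\eta_v$ is nonzero only at $u$ and its children. The entries of this matrix are moderate and independent of $\omega$.

For $u=\sum_j\alpha_j\omega^{j-n}\varphi_j$, we obtain $\|u\|_A=\|(I+\Delta)\alpha\|_2$, where $\Delta$ is strictly lower triangular with entries $\omega^{j-i}\ell_i^\top\varphi_j$. Beyond a moderate bound on $\omega$, we have $\|\Delta\|_2\le1/6$. Assign each $\varphi_j$ to one space containing it, and group the terms of $u$ accordingly. The squared $A$-norms of the groups sum to at most

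$$(7/6)^2\|\alpha\|_2^2\le(7/5)^2\|u\|_A^2\le2\|u\|_A^2 .$$

Lemma 2.2 gives $\kappa(\mathcal S)\le2(4^d+1)$. ∎

**Proposition 4.2.** *If the instance is not solvable and $\omega$ exceeds a moderate bound, then every subspace $\mathcal S$ with $\kappa(\mathcal S)\le2^n$ satisfies*

$$\operatorname{load}\mathcal S>\frac{h^{2-2/k}}{8(d+1)}-3^dh .$$

*Proof.* Let $u=U(t,0)$, so that $\|u\|_A\le\omega^{n-n'-1}\|t\|_2$. Decompose $u$ by Lemma 2.2 and set

$$\tilde u(t)=u_{\mathcal S}+\sum_{v\in\{0,1\}^d}u_v .$$

This vector is linear in $t$. The omitted terms vanish in the cell $o$, so $\tilde u(t)$ has the same $t$-entries as $u$. For $j\le n'$, (4.1) gives

$$|\ell_j^\top\tilde u(t)|\le\omega^{n'-n}\|\tilde u(t)\|_A\le(2^d+1)2^{n/2}\omega^{-1}\|t\|_2 .$$

The free entries of $\tilde u(t)$ define a configuration $(t,(X_vt)_v)$ for certain matrices $X_v$. Forward substitution through the steps amplifies residuals by a moderate factor. Hence

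$$\|\tilde u(t)-U(t,(X_vt)_v)\|_2\le\delta\|t\|_2,\qquad\delta=\Gamma'/\omega, \tag{4.3}$$

with $\Gamma'$ moderate and independent of $\omega$ and $\mathcal S$.

Let $r_v$ be the rank of $t\mapsto R_{v,0}\tilde u(t)$. We always have $r_v\le h$, and outside $\{0,1,2\}^d$ we have $r_v\le\dim R_{v,0}\mathcal S$. Thus

$$\sum_vr_v\le\operatorname{load}\mathcal S+3^dh. \tag{4.4}$$

By (4.3), $X_v-X_{v-\mathbf e_c}$ is within $\delta$ of a matrix of rank at most $r_v$. Likewise, $E_i+F_iX_{x_i}$ is within $\delta$ of a matrix of rank at most $r_{x_i}$.

It remains to replace the matrices $X_{x_i}$ by a single one. Give the grid edge $\{v-\mathbf e_c,v\}$ the length $r_v$. Choose $y\in G$ uniformly. Join each $x_i$ to $y$ by adjusting first coordinate $d$, then coordinates $1,\dots,d-1$ in turn.

An edge in direction $d$ lies on at most one of these paths. Using a given edge in another direction fixes $d-1$ of the $2d-1$ variable coordinates of $(x_i,y)$, which leaves at most $\Lambda^d$ pairs. So every edge lies on at most one path in expectation. For some $y$, the lengths of the paths therefore sum to at most $d\sum_vr_v$.

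Telescope $X_y-X_{x_i}$ along these paths. Then $E_i+F_iX_y$ is within $(1+d\Lambda\|F_i\|_2)\delta$ of a matrix $\tilde E_i$, where

$$\sum_i\operatorname{rank}\tilde E_i\le(d+1)\sum_vr_v .$$

Beyond a moderate bound on $\omega$, these errors are at most $1/\Gamma$. Proposition 3.4 and (4.4) give the result. ∎

**Theorem 4.3.** *Fix $d\ge3$ and $\epsilon>0$. Given an integer SPD matrix of order $n$ with at most $2^{d+1}+7$ nonzeros per row, a $d$-array of $N$ cells, and an integer $r\ge1$, it is NP-hard to distinguish the following cases.*

1. *$\nu\big(2(4^d+1)\big)\le r$.*
2. *Every subspace $\mathcal S$ with $\kappa(\mathcal S)\le2^n$ has $\operatorname{load}\mathcal S>3^dN^{1-2/d-\epsilon}r$. In particular, $\nu(2^n)>N^{1-2/d-\epsilon}r$.*

*Proof.* We may assume $\epsilon<1/3$. Take $k=\lceil4/\epsilon\rceil$ and the least $\Lambda$ with

$$N^{\epsilon/2}\ge8(d+1)\,3^d\,(3kdm^2+1).$$

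Then $\Lambda$ is polynomial in $m$. Set $r=3kdm^2N$, and choose a moderate $\omega$ large enough for both propositions. The matrix (4.1) is computed in deterministic polynomial time.

A solvable instance gives the first case. Otherwise, since $h^{2-2/k}\ge N^{2-2/d-\epsilon/2}$, Proposition 4.2 gives

$$\operatorname{load}\mathcal S>3^d(3kdm^2+1)N^{2-2/d-\epsilon}-3^dN\ge3^dN^{1-2/d-\epsilon}r.\qquad∎$$

The second case does not assume that $\mathcal S$ has a local basis. Vectors with wider supports do not avoid the bound if each is counted once for every cell it meets.

**Corollary 4.4.** *Assume P ≠ NP. For every $\epsilon>0$ there is a constant $\kappa$ such that no polynomial-time algorithm returns, for all sparse SPD matrices and all partitions, at most $N^{1-\epsilon}\nu(\kappa)$ local vectors giving condition number at most $2^n$.*

*Proof.* Apply Theorem 4.3 with $d\ge\max(3,4/\epsilon)$ and with $\epsilon/2$ in place of $\epsilon$. The number of vectors returned would distinguish the two cases. ∎

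## 5. A matching construction

### 5.1. Optimizing the splittings jointly

In [1], the splitting of each subdomain is chosen separately, and $k_m$ is a consequence of these choices. We instead prescribe a bound on the sum of the local forms and optimize them together. We do not require them to reproduce rows of $A$.

**Lemma 5.1.** *Let $\tilde A$ and finitely many $H_\alpha$ be rational SPD matrices, and let $L_\alpha$ be rational matrices of compatible sizes. Let $c_\alpha$ be positive integers and let $\theta\in(0,1/2]$ be rational. Write $\operatorname{dist}_\alpha$ for distance in the $H_\alpha$-norm. Let $c^*$ be the minimum of $\sum_\alpha c_\alpha\dim\mathcal U_\alpha$ over real subspaces satisfying*

$$\sum_\alpha\operatorname{dist}_\alpha(L_\alpha x,\mathcal U_\alpha)^2\le x^\top\tilde Ax\qquad\forall x. \tag{5.1}$$

*One can compute in polynomial time rational subspaces with $\sum_\alpha c_\alpha\dim\mathcal U_\alpha\le2c^*/\theta$ that satisfy (5.1) with its left side multiplied by $1-\theta$.*

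*Proof.* Consider the semidefinite program

$$\min\sum_\alpha c_\alpha\operatorname{tr}(I-H_\alpha^{-1}\tilde H_\alpha)\quad\text{subject to}\quad0\preceq\tilde H_\alpha\preceq H_\alpha,\quad\sum_\alpha L_\alpha^\top\tilde H_\alpha L_\alpha\preceq\tilde A .$$

The forms $\operatorname{dist}_\alpha(\cdot,\mathcal U_\alpha)^2$ of an optimal family are feasible, with value $c^*$. The feasible set is bounded and contains a ball about a small multiple of $(H_\alpha)$. The center and both radii have polynomial bit length. The ellipsoid method [10] therefore finds, in polynomial time, a rational feasible point of value at most $c^*+\theta/2$.

By symmetric elimination, find a subspace $\mathcal W_\alpha$ of largest dimension on which $\tilde H_\alpha\succeq(1-\theta)H_\alpha$. Its codimension is the number of eigenvalues of $I-H_\alpha^{-1}\tilde H_\alpha$ exceeding $\theta$. The weighted sum of the codimensions is thus an integer at most $c^*/\theta+1/2$, and hence at most $2c^*/\theta$.

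The form $\tilde H_\alpha$ is definite on $\mathcal W_\alpha$, so the $\tilde H_\alpha$-orthogonal complement $\mathcal U_\alpha$ of $\mathcal W_\alpha$ is a direct complement. For $z=w+u$ with $w\in\mathcal W_\alpha$ and $u\in\mathcal U_\alpha$,

$$z^\top\tilde H_\alpha z\ge w^\top\tilde H_\alpha w\ge(1-\theta)\operatorname{dist}_\alpha(z,\mathcal U_\alpha)^2 .$$

Take $z=L_\alpha x$ and sum over $\alpha$. ∎

### 5.2. Coarse vectors at several scales

Fix $d\ge2$ and an integer $J\ge1$. From now on, $C$ denotes constants depending only on $d$ and $J$. Let $\kappa\ge1$, and assume that $\nu=\nu(\kappa)$ is finite.

Set $b=\lceil\Lambda^{1/J}\rceil+5$ and choose a shift $s\in\{0,\dots,b^{J-1}-1\}$. Define $\Omega_0=\emptyset$, $\Omega_J=G$, and

$$\Omega_j=\{v\in G:\ (v_c-s)\bmod b^j\ge5\ \text{ for }c=1,\dots,d\},\qquad0<j<J .$$

These sets increase with $j$. The set $\Omega_j$ is the union of a family $\mathcal Q_j$ of boxes, of side at most $b^j$ and at mutual distance at least 6. Boxes of different levels are regarded as distinct.

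Let $Q^+$ be the set of cells within distance 2 of a box $Q$. For each $j$, the spaces $V_{Q^+}$, $Q\in\mathcal Q_j$, are mutually $A$-orthogonal. Every overlapping subdomain that meets $Q$ lies in $Q^+$. Counting the cells in the separating slabs gives

$$|Q^+\setminus\Omega_{j-1}|\le Cb^{j(d-1)+1},\qquad Q\in\mathcal Q_j. \tag{5.2}$$

Let $\mathcal Y$ be the cut of an optimal coarse space. It is used only in the analysis. It has dimension at most $3^d\nu$ and satisfies the first statement of Lemma 2.2. Put $\nu_j=\dim(\mathcal Y\cap V_{G\setminus\Omega_j})$. A given cell lies outside $\Omega_j$ for at most a fraction $5d/b^j$ of the shifts. So some shift satisfies

$$\sum_{j=0}^Jb^j\nu_j\le C\nu .$$

We call such a shift *good*.

For a level $i$ and a family $\mathcal Z$ of subspaces $\mathcal Z_Q\subset V_{Q^+}$, write

$$\Phi_{\mathcal Z}(f)=|f|_{\rm loc}^2+\sum_{j=1}^i\sum_{Q\in\mathcal Q_j}|f|_{\mathcal Z_Q}^2 .$$

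With $K=4^d+J$, we have $\Phi_{\mathcal Z}(f)\le K|f|_*^2$.

**Lemma 5.2.** *Let $1\le i\le J$. There are subspaces $\mathcal Y_Q\subset V_Q$ for $Q\in\mathcal Q_j$, $j\le i$, and $\mathcal Y_B'\subset V_B$ for $B\in\mathcal Q_i$, with*

$$\sum_{Q\in\mathcal Q_j}\dim\mathcal Y_Q\le\nu_{j-1},\qquad\sum_{B\in\mathcal Q_i}\dim\mathcal Y_B'\le\nu_i,$$

*such that $|f|_*^2\le\kappa\,\Phi_{(\mathcal Y_Q)}(f)$ for every $f\in V_{\Omega_i}$ orthogonal to all $\mathcal Y_B'$.*

*Proof.* Write $P_Q=P_{V_Q}$ and $P_j=P_{V_{\Omega_j}}=\sum_{Q\in\mathcal Q_j}P_Q$. For $Q\in\mathcal Q_j$, the projections $P_Q$ and $P_{j-1}$ commute. Set

$$\mathcal Y_Q=P_Q(I-P_{j-1})\mathcal Y,\qquad\mathcal Y_B'=P_B(\mathcal Y\cap V_{G\setminus\Omega_i}).$$

A vector supported in one cell is annihilated by all but at most one $P_Q$ of each level. It is annihilated by $I-P_{j-1}$ if the cell lies in $\Omega_{j-1}$. Since $\mathcal Y$ is split, the dimension bounds follow.

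Let $y\in\mathcal Y$, and let $y'\in\mathcal Y$ be its part outside $\Omega_i$. Then $y-P_iy=y'-P_iy'$, and $f$ is orthogonal to both terms on the right. Hence

$$f^\top y=f^\top P_iy=\sum_{j\le i}\sum_{Q\in\mathcal Q_j}f^\top P_Q(I-P_{j-1})y .$$

The vectors in this sum are mutually $A$-orthogonal and add up to $P_iy$. The Cauchy–Schwarz inequality gives $|f|_{\mathcal Y}^2\le\sum_{j,Q}|f|_{\mathcal Y_Q}^2$. Now apply Lemma 2.2. ∎

Two applications of Lemma 5.1 give a computable substitute for these spaces.

**Lemma 5.3.** *For each shift and each $1\le i\le J$, one can compute in polynomial time subspaces $\mathcal U_B\subset V_B$ for $B\in\mathcal Q_i$, and $\mathcal Z_Q\subset V_{Q^+}$ for $Q\in\mathcal Q_j$, $j\le i$, such that*

$$|f|_*^2\le C\kappa^2\,\Phi_{\mathcal Z}(f)\quad\text{for all $f\in V_{\Omega_i}$ orthogonal to every $\mathcal U_B$.} \tag{5.3}$$

*If the shift is good, then $\sum_B\dim\mathcal U_B\le C\nu/b^i$ and $\sum_{Q\in\mathcal Q_j}\dim\mathcal Z_Q\le C\kappa\nu/b^{j-1}$.*

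*Proof.* A subscript $B$ on a vector denotes its part in $B$. For $f\in V_{\Omega_i}$, set $[f]^2=\sum_{B\in\mathcal Q_i}|f|_{V_{B^+}}^2$. By the separation and nesting of the boxes, every family $\mathcal Z$ satisfies

$$\sum_{Q\in\mathcal Q_j}|f|_{V_{Q^+}}^2\le[f]^2\quad(j\le i),\qquad\Phi_{\mathcal Z}(f)=\sum_B\Phi_{\mathcal Z}(f_B)\le K[f]^2. \tag{5.4}$$

*The spaces $\mathcal U_B$.* Let $H_B$ be the Schur complement onto $B$ of the principal submatrix of $A$ on $B^+$. Then $|f|_{V_{B^+}}^2=f_B^\top H_B^{-1}f_B$. By duality, for any subspaces $\mathcal U_B\subset V_B$,

$$\sum_B\operatorname{dist}_{H_B}(u_B,\mathcal U_B)^2=\max\big\{(f^\top u)^2:\ f\in V_{\Omega_i},\ f\perp\mathcal U_B\ \forall B,\ [f]\le1\big\}.$$

So (5.1), with $L_Bu=u_B$ and $\tilde A=K\kappa A$, says that $|f|_*^2\le K\kappa[f]^2$ for all $f\in V_{\Omega_i}$ orthogonal to the $\mathcal U_B$. By Lemma 5.2 and (5.4), the spaces $\mathcal Y_B'$ have this property. Lemma 5.1, with unit weights and $\theta=1/2$, produces spaces $\mathcal U_B$ of total dimension at most $4\nu_i$ such that

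$$|f|_*^2\le2K\kappa[f]^2\quad\text{for all $f\in V_{\Omega_i}$ orthogonal to every $\mathcal U_B$.} \tag{5.5}$$

*The spaces $\mathcal Z_Q$.* For each $B$, apply Lemma 2.1 with $\mathcal F=V_B$, $\mathcal V=V_{B^+}$, $\mathcal F'=V_B\cap(\mathcal Y_B')^\perp$ and $\Phi=\Phi_{(\mathcal Y_Q)}$. Its hypotheses follow from Lemma 5.2 and (5.4). Add the resulting subspace to $\mathcal Y_B$, and call the enlarged family $\hat{\mathcal Y}$. Merging the two terms of each box costs a factor of at most 2. With $\kappa'=6K\kappa$ we therefore have

$$[f]^2\le\kappa'\Phi_{\hat{\mathcal Y}}(f)\qquad\forall f\in V_{\Omega_i}. \tag{5.6}$$

Give each $Q\in\mathcal Q_j$ the weight $c_Q=b^{j-1}$. For a good shift, $\hat{\mathcal Y}$ has weighted dimension at most $C\nu$.

On $V_{\Omega_i}$, define

$$f^\top\tilde Af=|f|_{\rm loc}^2+\sum_{j\le i}\sum_{Q\in\mathcal Q_j}|f|_{V_{Q^+}}^2-[f]^2/\kappa' .$$

This form is positive definite, because the terms with $j=i$ sum to $[f]^2$. Let $L_Q=P_{V_{Q^+}}A^{-1}$, and use the $A$-norm on $V_{Q^+}$. Then $\operatorname{dist}(L_Qf,\mathcal Z_Q)^2=|f|_{V_{Q^+}}^2-|f|_{\mathcal Z_Q}^2$, so (5.6) is exactly (5.1) for $\hat{\mathcal Y}$.

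Apply Lemma 5.1 with $\theta=1/(2J\kappa')$. For a good shift, the resulting family $\mathcal Z$ has weighted dimension at most $C\kappa\nu$. For every shift, (5.4) gives

$$\frac{[f]^2}{\kappa'}\le\Phi_{\mathcal Z}(f)+\theta\sum_{j,Q}|f|_{V_{Q^+}}^2\le\Phi_{\mathcal Z}(f)+\frac{[f]^2}{2\kappa'} .$$

Together with (5.5), this proves (5.3). ∎

### 5.3. Moving the vectors onto separators

Cutting a vector of $\mathcal Z_Q$ would produce one local vector for each cell of $Q^+$. We first modify it using the preceding level, so that only the cells counted in (5.2) contribute new vectors.

**Theorem 5.4.** *Fix $d\ge2$ and $J\ge1$. There are a constant $C=C(d,J)$ and a deterministic polynomial-time algorithm with the following property. Given a rational SPD matrix, a $d$-array of $N$ cells, and a rational $\kappa\ge1$ with $\nu(\kappa)<\infty$, it returns at most*

$$C\kappa\,N^{1-2/d+2/(dJ)}\,\nu(\kappa)$$

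*local vectors whose span satisfies $\kappa(\mathcal S)\le C\kappa^{2J}$.*

*Proof.* Fix a shift. We construct split spaces $\{0\}=\mathcal S_0\subset\dots\subset\mathcal S_J$ such that, for a constant $C_0\ge1$,

$$|f|_*^2\le(C_0\kappa^2)^i|f|_{\rm loc}^2\qquad\forall f\in\mathcal F_i:=V_{\Omega_i}\cap\mathcal S_i^\perp. \tag{5.7}$$

For $i=0$ there is nothing to prove. Suppose that the levels $j<i$ have been constructed. Let $\Pi_j$ be the projection of $\mathbb R^n$ on $\mathcal F_j$ that is orthogonal for $|\cdot|_{\rm loc}$. By (5.7),

$$|\Pi_jf|_*^2\le(C_0\kappa^2)^{i-1}|f|_{\rm loc}^2\qquad\forall f\in\mathbb R^n,\ j<i. \tag{5.8}$$

Take the spaces of Lemma 5.3 for level $i$ and set

$$\mathcal S_i=\operatorname{cut}\Big(\mathcal S_{i-1}+\sum_{j\le i}\sum_{Q\in\mathcal Q_j}(I-\Pi_{j-1})^\top\mathcal Z_Q+\sum_{B\in\mathcal Q_i}(I-\Pi_{i-1})^\top\mathcal U_B\Big).$$

*Stability.* Let $f\in\mathcal F_i$, and put $\mathcal E=(C_0\kappa^2)^{i-1}|f|_{\rm loc}^2$. For $Q\in\mathcal Q_j$, the vector $f-\Pi_{j-1}f$ is orthogonal to $\mathcal Z_Q$. Hence (5.8) gives

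$$\sum_{Q\in\mathcal Q_j}|f|_{\mathcal Z_Q}^2\le|\Pi_{j-1}f|_*^2\le\mathcal E ,$$

and so $\Phi_{\mathcal Z}(f)\le(J+1)\mathcal E$.

The vector $f'=f-\Pi_{i-1}f$ lies in $V_{\Omega_i}$ and is orthogonal to every $\mathcal U_B$. It satisfies $\Phi_{\mathcal Z}(f')\le2(J+1+K)\mathcal E$. By (5.3) and (5.8),

$$|f|_*^2\le2|f'|_*^2+2\mathcal E\le C\kappa^2\mathcal E .$$

The last constant does not depend on $C_0$. Choosing $C_0$ at least this large proves (5.7).

*Dimension.* Since $\mathcal S_{j-1}$ is split, $\mathcal F_{j-1}$ is the sum of its intersections with the spaces $V_{Q'}$, $Q'\in\mathcal Q_{j-1}$. These intersections are mutually orthogonal for $|\cdot|_{\rm loc}$. If $Z_{Q'}$ is a basis of the intersection with $V_{Q'}$, then

$$\Pi_{j-1}^\top u=\sum_{Q'}M_1^{-1}Z_{Q'}\big(Z_{Q'}^\top M_1^{-1}Z_{Q'}\big)^{-1}Z_{Q'}^\top u .$$

The term of $Q'$ is supported in $(Q')^+$, and it vanishes if $u$ vanishes on $Q'$. For $Q\in\mathcal Q_j$, every $Q'$ that meets $Q^+$ lies in $Q$. Hence $(I-\Pi_{j-1})^\top$ maps $V_{Q^+}$ into itself.

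The range of $(I-\Pi_{j-1})^\top$ is $\mathcal F_{j-1}^\perp=\mathcal S_{j-1}+V_{G\setminus\Omega_{j-1}}$. So the pieces of a modified vector in the cells of $\Omega_{j-1}$ already belong to $\mathcal S_{j-1}$. Only the cells of $Q^+\setminus\Omega_{j-1}$ contribute new vectors. For a good shift, (5.2) and Lemma 5.3 give

$$\dim\mathcal S_i-\dim\mathcal S_{i-1}\le C\sum_{j\le i}b^{j(d-1)+1}\,\frac{\kappa\nu}{b^{j-1}}\le C\kappa\nu\,b^{J(d-2)+2}\le C\kappa\nu\,\Lambda^{d-2+2/J}.$$

Summing over $i$ gives the stated number of vectors.

*Conclusion.* We have $\mathcal F_J=\mathcal S_J^\perp$. By (5.7) and Lemmas 2.1 and 2.2, $\kappa(\mathcal S_J)\le C\kappa^{2J}$ for every shift. The algorithm tries all $b^{J-1}\le C\Lambda$ shifts and returns the smallest space. Each run has $J$ stages, consisting of rational linear algebra and two calls to Lemma 5.1. Since $J$ is fixed, the total time is polynomial. ∎

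For fixed $\kappa$ and $J\ge2/(d\epsilon)$, Theorem 5.4 gives a bounded condition number with $O(N^{1-2/d+\epsilon})\,\nu(\kappa)$ local vectors. Unless P = NP, the exponent $1-2/d$ in Theorem 4.3 therefore cannot be raised, and for $d\ge3$ that of Theorem 5.4 cannot be lowered.

## 6. Conclusion

We have determined, up to a factor $N^\epsilon$, how well the counting question of [1] can be answered in polynomial time on arrays of subdomains. For a fixed target $\kappa\ge2(4^d+1)$, with a constant loss in the condition number allowed, the best factor is $N^{1-2/d}$ unless P = NP. For $d\ge3$, the minimality of a coarse space within the class of [1] thus cannot be strengthened to near-minimality among all local vectors by any polynomial-time method for general SPD matrices. Local SPSD forms, optimized jointly over several scales, attain the best exponent.

The hard matrices have exponentially large entries and do not come from a differential equation. Our lower bound does not cover scalar diffusion problems or matrices of polynomial condition number. We also do not know whether a constant factor is attainable on planar arrays, or whether $\kappa^{2J}$ in Theorem 5.4 can be replaced by $\kappa$.

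## References

[1] H. Al Daas and L. Grigori, *A class of efficient locally constructed preconditioners based on coarse spaces*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 66–91.

[2] H. Al Daas, P. Jolivet, F. Nataf, and P.-H. Tournier, *A robust two-level Schwarz preconditioner for sparse matrices*, arXiv:2401.03915, 2024.

[3] S. Bravyi and B. Terhal, *A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes*, New J. Phys., 11 (2009), 043029.

[4] J. F. Buss, G. S. Frandsen, and J. O. Shallit, *The computational complexity of some problems of linear algebra*, J. Comput. System Sci., 58 (1999), pp. 572–596.

[5] M. Fazel, H. Hindi, and S. P. Boyd, *A rank minimization heuristic with application to minimum order system approximation*, in Proceedings of the American Control Conference, 2001.

[6] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci., 65 (2002), pp. 612–625.

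[7] M. R. Garey and D. S. Johnson, *Computers and Intractability*, W. H. Freeman, San Francisco, 1979.

[8] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345–363.

[9] L. Gouarin and N. Spillane, *Fully algebraic domain decomposition preconditioners with adaptive spectral bounds*, arXiv:2106.10913, 2021.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[11] V. Guruswami, X. Ren, and S. Tang, *Strong inapproximability for a promise rank problem*, arXiv:2605.11545, 2026.

[12] I. M. Hair and A. Sahai, *Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$*, arXiv:2608.14529, 2026.

[13] A. Heinlein and K. Smetana, *A fully algebraic and robust two-level Schwarz method based on optimal local approximation spaces*, arXiv:2207.05559, 2022.

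[14] D. S. Hochbaum and W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, J. ACM, 32 (1985), pp. 130–136.

[15] S. MacLachlan and Y. Saad, *A greedy strategy for coarse-grid selection*, SIAM J. Sci. Comput., 29 (2007), pp. 1825–1853.

[16] K. Mahler, *An application of Jensen's formula to polynomials*, Mathematika, 7 (1960), pp. 98–100.

[17] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, and R. Scheichl, *Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps*, Numer. Math., 126 (2014), pp. 741–770.

[18] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.

[19] J. Xu and L. Zikatanov, *Algebraic multigrid methods*, Acta Numer., 26 (2017), pp. 591–721.

[20] C. Ye, *An order-one lower bound on the error of scalable generalized multiscale finite element space constructions*, arXiv:2607.13888, 2026.
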